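# Factorization Bandits without Initialization: The Minimax Regret under Adaptive Users and Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret of factorization-based interactive recommendation with $N$ users, $M$ items and $T$ trials, when users and candidate sets are chosen adaptively. The guarantee for FactorUCB is $\tilde O(rN\sqrt T)$ for factors of dimension $r$, and it assumes a good initialization. For $M\le N$ we remove this assumption and reduce the regret to $\tilde O\big(r(\sqrt N+N^{1/3}M^{2/3})\sqrt T\big)$. A rank-one lower bound shows that both terms are needed. It also shows that, for $M\ge N$, learning every user-item pair separately is nearly optimal. For fixed $r$ and long horizons, these results give the minimax regret up to logarithms and a factor $\min(N,M)^{o(1)}$.

## Introduction

A factorization model describes each user and each item by a short vector, so that feedback on one pair informs many others. Wang, Wu, and Wang (2017) combined such a model with observed item features and a user influence graph. Their main theorem bounds the regret of the resulting algorithm, FactorUCB, by $\tilde O(N(d+l)\sqrt T)$, where $d$ and $l$ are the observed and latent dimensions. It places no restriction on the order of users or on the candidate sets.

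This guarantee has two limitations. First, it requires a proper initialization of alternating least squares, which a new system has no data to supply. The cost of finding one is not counted, and the number of items does not appear in the bound. Second, the bound is linear in $N$, and no lower bound accompanies it.

General bandit methods avoid the first limitation. However, when candidate sets may be large and $M\le N$, the best guarantee we know of is $\tilde O(\sqrt{NMT})$. The same rate is obtained by ignoring the factorization.

We improve on this rate by using the fact that it is cheaper to detect that an item matters than to learn what every user thinks of it. Our selection rule explores an item when its reward could still be uncertain even if all item factors were revealed. A martingale argument shows that repeated recommendations of such an item must soon reveal something about the item factors, which all users share. For $M\le N$, this replaces the factor $N$ by $\sqrt N+N^{1/3}M^{2/3}$, with no initialization, incoherence or eigenvalue assumption.

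We also prove that these exponents are optimal. The results are statistical: our algorithm is a finite procedure, but it is not computationally efficient, and we report no experiments.

## Related work

Two standard methods apply to our protocol. A separate upper confidence bound (UCB) for every user-item pair gives regret $\tilde O(\sqrt{NMT})$ (Auer, Cesa-Bianchi, and Fischer 2002; Kleinberg, Niculescu-Mizil, and Sharma 2010). SquareCB (Foster and Rakhlin 2020), run over a net of rank-$r$ matrices, gives $\tilde O(\sqrt{Kr(N+M)T})$ with $K$ candidates per trial.

Better rates are known when users are i.i.d. and every item is always available. Jedra et al. (2024) obtain $\tilde O((N+M)^{3/4}\sqrt T)$ for incoherent, well-conditioned, nearly square matrices of constant rank. For matrices with $r$ distinct rows, Lu and Zhang (2026) obtain $\tilde O(\sqrt{r(N+M)T})$, improving on Lee et al. (2023). Those guarantees do not cover adaptive candidates. Jin (2026) settles linear bandits with adaptive candidates and *known* features. We use the same type of adversary. Our lower bound shares with Jin's the idea of correlating the schedule with the estimation error without exposing the good action.

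Several of our tools are borrowed. These are posterior quantiles as confidence bounds (Kaufmann, Cappé, and Garivier 2012), entropy bounds on prediction error (Russo and Van Roy 2016), minimax duality (Bubeck et al. 2015), and determinant-based counting of covariance changes (Abbasi-Yadkori, Pál, and Szepesvári 2011). Lemma 4 is modeled on the classical bound for the local time of a martingale. The base graph in our lower bound is a graph of Ruzsa and Szemerédi (1978) type, obtained by a known geometric construction (Alon, Moitra, and Sudakov 2013; Alon and Shraibman 2020). Related graphs have been nested in streaming lower bounds (Assadi et al. 2024).

## Methodology

### A Bandit Solution without Initialization

We use the reward model of Wang, Wu, and Wang (2017). Item $a$ has fixed features $\mathbf x_a\in\mathbb R^d$ and latent factors $\mathbf v_a\in\mathbb R^l$, with $\|(\mathbf x_a,\mathbf v_a)\|_2\le L$. The columns of the user matrix $\boldsymbol\Theta$ have norm at most $S$. Each column $\mathbf w_u$ of the influence matrix $\mathbf W$ is a probability vector.

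At trial $t$, a *scheduler* presents a user $u_t$ and a nonempty set $\mathcal D_t$ of at most $K\le M$ items. The learner selects $a_t\in\mathcal D_t$ and observes

$$y_t=F(u_t,a_t)+\eta_t,\qquad F(u,a)=(\mathbf x_a,\mathbf v_a)^{\mathsf T}\boldsymbol\Theta\mathbf w_u, \tag{1}$$

where $\eta_t\sim\mathcal N(0,\sigma^2)$ is fresh noise. The scheduler may use the true parameters, the past interaction and its own randomness. The learner knows $N,M,K,T,L,S,\sigma$ and $r=d+l$. Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

Assume $K\le N$, fix $\delta\in(0,1)$, and put

$$\Lambda=\ln\frac{3T}{\delta},\qquad \Gamma=N+MN^{2/3}K^{1/3},\qquad \Delta=\Lambda\sqrt{\Gamma/T},\qquad \gamma=\frac{\delta}{8T}.$$

We may assume $\Delta\le1$, since our upper bounds are otherwise trivial.

We first solve a finite version of the problem, the *coin game*. Fix $\gamma/2$-nets inside the balls of radius $1$ and $1/2$ in $\mathbb R^r$, each with at most $(5/\gamma)^r$ points. User vectors $\theta_u$ lie in the first net and item vectors $z_a$ in the second. The mean reward is $f(u,a)=\theta_u^{\mathsf T}z_a\in[-\frac12,\frac12]$. Feedback consists of two independent signs $Y_t,Y_t'\in\{\pm1\}$, each with mean $f_t=f(u_t,a_t)$.

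An *environment* is a choice of these vectors and of a deterministic scheduler. Let $\pi$ be any prior on the finitely many environments. Let $\mathcal F_t$ be generated by the past trials and $(u_t,\mathcal D_t)$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $Z=(z_a)_{a\le M}$. Define

$$\hat f_t(a)=\mathbb E[f(u_t,a)\mid\mathcal F_t],\qquad m_t(a)=\mathbb E[f(u_t,a)\mid\mathcal G_t]-\hat f_t(a),$$

$$\Sigma_{u,t}=\operatorname{Cov}(\theta_u\mid\mathcal G_t)+\Delta^2I.$$

For each $g\in\{1,2,4,\dots\}$ with $g\le\Delta^{-2}$, cut the visits of every user into consecutive *$g$-windows* of $\lceil T/(gNr\Lambda)\rceil$ visits. There are at most $2gNr\Lambda$ such windows in total. Let $t_0$ be the first trial of the $g$-window containing trial $t$. Call $t$ *$g$-calm* if

$$\tfrac12\Sigma_{u_t,t_0}\preceq\Sigma_{u_t,t'}\preceq2\Sigma_{u_t,t_0}\quad\text{for all }t'\in[t_0,t]. \tag{2}$$

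For each $s\in\{\Delta^2,2\Delta^2,4\Delta^2,\dots\}$ with $s\le1$, define the $\mathcal G_t$-measurable event

$$A_t(a,g,s)=\{t\text{ is }g\text{-calm},\ \ s\le z_a^{\mathsf T}\Sigma_{u_t,t_0}z_a<2s\}.$$

The exploration bonuses for the user side and the item side are

$$b_t(a)=\max\Big(\{\Delta\}\cup\Big\{\frac{s}{g\Delta}:\mathbb P(A_t(a,g,s)\mid\mathcal F_t)\ge\frac1{gK}\Big\}\Big),\qquad b_t'(a)=\frac K\Delta\,\mathbb E[m_t(a)^2\mid\mathcal F_t].$$

The rule UCB($\pi$) selects

$$a_t=\arg\max_{a\in\mathcal D_t}\big(\hat f_t(a)+b_t(a)+b_t'(a)\big). \tag{3}$$

Ties, and histories of probability zero under $\pi$, are resolved in a fixed way.

**Lemma 1** *For every prior $\pi$, the expected regret of UCB($\pi$) in the coin game, averaged over $\pi$, is at most $B=Cr\Lambda^3\sqrt{\Gamma T}$.*

There are only finitely many distinct rules UCB($\pi$). By von Neumann's minimax theorem, some distribution $\nu$ over them has expected regret at most $B$ in *every* environment, and hence against every randomized scheduler. Algorithm 1 converts rewards into signs and runs several draws from $\nu$ to obtain a high probability guarantee.

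**Algorithm 1**

1. Set $k=\lceil\log_2(4/\delta)\rceil$, $\zeta=5k\sqrt{T\ln(8k/\delta)}$ and $\beta=2LS+4\sigma\sqrt{\ln(4/\gamma)}$.
2. Draw $k$ independent rules from $\nu$. Each starts active, with score zero, and sees only the trials assigned to it.
3. For $t=1,\dots,T$:
   - Receive $(u_t,\mathcal D_t)$. Let a uniformly chosen one of the $k_t$ active rules select $a_t$.
   - Observe $y_t$ and draw $\eta_t'\sim\mathcal N(0,\sigma^2)$. Draw independent signs $Y_t,Y_t'$ with means $(y_t+\eta'_t)/\beta$ and $(y_t-\eta'_t)/\beta$, each clipped to $[-1,1]$.
   - Give both signs to the chosen rule and add $k_tY_t$ to its score.
   - Deactivate every rule whose score trails the best active score by more than $2kB+2\zeta$.

### Regret Analysis

We measure performance by the pseudo-regret

$$\mathbf R(T)=\sum_{t=1}^T\Big(\max_{a\in\mathcal D_t}F(u_t,a)-F(u_t,a_t)\Big).$$

**Theorem 1** *Let $K\le N$. For all parameters in Eq (1) and every scheduler, with probability at least $1-\delta$, Algorithm 1 satisfies*

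$$\mathbf R(T)\le C(LS+\sigma)(d+l)\Big(\sqrt N+N^{1/3}M^{1/2}K^{1/6}\Big)\sqrt T\,\ln^{11/2}\frac{3T}\delta .$$

**Theorem 2** *Let $K=M\ge2$, $l\ge1$, $L=S=\sigma=1$, $\mathbf W=I$ and $n=\min(N,M)$. If $T\ge CN^2M$, then for every learner there are a reward matrix of rank one and a scheduler such that*

$$\mathbb E\,\mathbf R(T)\ge c\Big(\sqrt N+\frac{e^{-C(\ln n)^{2/3}}}{\sqrt{\ln 2N}}\,N^{1/3}M^{1/2}n^{1/6}\Big)\sqrt T .$$

Complete proofs are in the supplementary material. Applying Theorem 1 with $\delta=1/T$ when $M\le N$, and a separate UCB for every pair when $M>N$, gives the following.

**Corollary 1** *For fixed $d$ and $l$, under the conditions of Theorem 2, the minimax expected regret is*

$$\Big(\sqrt N+\min\big\{\sqrt{NM},\,N^{1/3}M^{2/3}\big\}\Big)\sqrt T,$$

*up to logarithmic factors and a factor $e^{O((\ln n)^{2/3})}$.*

The table lists the coefficients of $\sqrt T$ at fixed rank, up to these factors.

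| Regime | FactorUCB, given initialization | Earlier bound without initialization | Minimax rate |
|---|---|---|---|
| $N\le M$ | $N$ | $\sqrt{NM}$ | $\sqrt{NM}$ |
| $M\le N\le M^4$ | $N$ | $\sqrt{NM}$ | $N^{1/3}M^{2/3}$ |
| $M^4\le N$ | $N$ | $\sqrt{NM}$ | $\sqrt N$ |

These bounds have three further consequences.

First, Theorem 1 keeps the linear dependence on $d+l$ of the FactorUCB bound. At fixed rank, it improves the earlier initialization-free rate by the factor $\min\{\sqrt M,(N/M)^{1/6}\}$. Once $N\ge M^4$, the rate is the one that would hold if the item factors were known.

Second, Algorithm 1 uses neither $\mathbf W$ nor the observed features, and an upper bound on $l$ suffices. The guarantee therefore survives an unknown influence graph. If $\mathbf W$ is known, users with equal columns can be merged, which reduces $N$.

Third, initialization is essential to the FactorUCB rate when $M\ge N^{1+c}$, since Theorem 2 then excludes regret $\tilde O(N\sqrt T)$. At $N=M$, the regret is $N^{1-o(1)}\sqrt T$ although a rank-one model has only $2N$ parameters. For $N\le M$ the lower bound needs only a scheduler that withholds the items already shown in the current session.

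## Conclusions

We removed the initialization assumption from the regret guarantee for factorization bandits and found the optimal exponents of the numbers of users and items under adaptive scheduling. Three questions remain. Our algorithm solves a very large finite game, and we do not know whether the rate is attainable in polynomial time. We have not determined the optimal dependence on $K$ when $K\ll M$. The optimal dependence on the rank is also open.

## Supplementary Material

### Three Lemmas on the Coin Game

Fix $\pi$ and run UCB($\pi$), so that $a_t$ is $\mathcal F_t$-measurable. Write $m_t=m_t(a_t)$ and

$$m_t'=\mathbb E[f_t^2\mid\mathcal G_t]-\mathbb E[f_t^2\mid\mathcal F_t],\qquad e_t=\mathbb E[m_t^2+m_t'^2\mid\mathcal F_t],\qquad v_t=\operatorname{Var}(f_t\mid\mathcal F_t).$$

**Lemma 2** *We have $\sum_t\mathbb Ee_t\le CMr\Lambda$ and $\sum_t\mathbb Ev_t\le C(N+M)r\Lambda$.*

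*Proof.* By Pinsker's inequality, the KL divergence between the laws of two signs is at least half the squared difference of their means. Apply this to $Y_t$ and to $Y_tY_t'$, whose means are $f_t$ and $f_t^2$. It gives $\mathbb Ee_t\le4I(Z;Y_t,Y_t'\mid\mathcal F_t)$. By the chain rule, these mutual informations sum to at most the entropy of $Z$, which is at most $Mr\ln(5/\gamma)$. The same argument for $Y_t$, with all $N+M$ vectors in place of $Z$, gives the second bound. ∎

**Lemma 3** *The expected number of trials that are not $g$-calm is at most $CT/g$.*

*Proof.* Fix $u$ and write $\Sigma_t=\Sigma_{u,t}$. By the law of total covariance, $\Sigma_t$ is a matrix supermartingale for $(\mathcal G_t)$. By concavity, $\ln\det\Sigma_t$ is a supermartingale. Since $\Delta^2I\preceq\Sigma_t\preceq2I$, its range has length at most $Cr\Lambda$.

Let $\tau_i$ be the first trial of the $i$-th $g$-window of $u$, or $T$ if there is none. Let $\tau_i'$ be the first $t\in[\tau_i,\tau_{i+1}]$ at which $\frac12\Sigma_{\tau_i}\preceq\Sigma_t\preceq2\Sigma_{\tau_i}$ fails, or $\tau_{i+1}$ if it never fails. These are stopping times.

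Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $\Sigma_{\tau_i}^{-1}\Sigma_{\tau_i'}$. Optional sampling gives $\mathbb E\sum_j\lambda_j\le r$. Also, $\lambda-1-\ln\lambda$ is nonnegative and exceeds $1/6$ outside $[\frac12,2]$. Hence

$$\mathbb E[\ln\det\Sigma_{\tau_i}-\ln\det\Sigma_{\tau_i'}]\ge\mathbb E\sum_j(\lambda_j-1-\ln\lambda_j)\ge\tfrac16\,\mathbb P(\text{window $i$ has a non-calm trial}).$$

Summing over $i$ and $u$, at most $CNr\Lambda$ windows have a non-calm trial in expectation. The first trial of a window is calm, so each window has at most $T/(gNr\Lambda)$ non-calm trials. ∎

Put $\epsilon=(K/N)^{1/3}\le1$. Trial $t$ has *type* $(g,s,q)$ if the event $A_t=A_t(a_t,g,s)$ satisfies $q\le\mathbb P(A_t\mid\mathcal F_t)<2q$. It is *silent* for this type if, in addition,

$$v_t\le s/24\qquad\text{and}\qquad e_t\le\epsilon^2sq.$$

Lemma 2 will control the trials that are not silent. The next lemma controls the rest.

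**Lemma 4** *Fix a type $(g,s,q)$, a user $u$, an item $a$ and an index $i$. Let $J$ count the silent trials in the $i$-th $g$-window of $u$ at which $a$ is recommended. Then $\mathbb EJ\le C\epsilon/s$.*

*Proof.* Write $f=f(u,a)$. We follow the posterior covariance of $f$ and $\mathbf 1_{A_t}$. We show that it is small at every silent trial, that each such trial moves it, and that its total drift is small.

*Step 1: one silent trial.* Let $t$ be a counted trial and write $\hat f=\hat f_t(a)$. Eq (2) and $\Delta^2\|z_a\|^2\le s/4$ give

$$s/4\le\operatorname{Var}(f\mid\mathcal G_t)\le4s\quad\text{on }A_t.$$

We also have

$$\operatorname{Var}(f\mid\mathcal G_t)-v_t=m_t'-m_t\big(\mathbb E[f\mid\mathcal G_t]+\hat f\big).$$

Thus $|m_t|+|m_t'|\ge s/5$ on $A_t$. It follows that $e_t\ge qs^2/50$, and therefore $s\le50\epsilon^2$.

Let $\bar q=\mathbb P(A_t\mid\mathcal F_t)$. Conditioning on $\mathcal G_t$ shows that

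$$\bar qs/4\le\mathbb E[\mathbf 1_{A_t}(f-\hat f)^2\mid\mathcal F_t]\le4\bar qs+e_t\le9qs. \tag{4}$$

Observing $Y_t$ multiplies the posterior by

$$\frac{1+fY_t}{1+\hat fY_t}=1+(f-\hat f)\xi,\qquad \xi=\frac{Y_t}{1+\hat fY_t},\qquad \tfrac23\le|\xi|\le2.$$

This multiplier is at most $3$, so the updated probability $q^+$ of $A_t$ is at most $3\bar q$. The updated mean of $f$ is $\hat f+\xi v_t$. Let $X$ and $X^+$ be the covariances of $f$ and $\mathbf 1_{A_t}$ before and after observing $Y_t$. Then

$$X^+-X=\xi\big(\mathbb E[\mathbf 1_{A_t}(f-\hat f)^2\mid\mathcal F_t]-q^+v_t\big).$$

By Eq (4) and $q^+v_t\le\bar qs/8$, the bracket lies in $[qs/8,\,9qs]$. By Cauchy–Schwarz, $|X|=|\mathbb E[\mathbf 1_{A_t}m_t\mid\mathcal F_t]|\le\epsilon q\sqrt{2s}$. Using $s\le50\epsilon^2$, we conclude that

$$|X^+-X|\ge qs/12,\qquad |X|,|X^+|\le C\epsilon q\sqrt s. \tag{5}$$

*Step 2: the process along the counted trials.* Let $t_1<\dots<t_J$ be the counted trials and put $t_j=T+1$ for $j>J$. Take $\mathcal F_{T+1}$ to be the full history and $Y_{T+1}=0$. The $t_j$ are stopping times. Define

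$$\mathcal H_{2j-1}=\mathcal F_{t_j},\qquad \mathcal H_{2j}=\mathcal F_{t_j}\vee\sigma(Y_{t_j}).$$

Let $I_{2j-1}=I_{2j}=\mathbf 1_{A_{t_j}}$ for $j\le J$, and let both be zero for $j>J$. The sequence $I_k$ is nonincreasing. Indeed, the window and the item are fixed, and Eq (2) cannot hold again within a window once it has failed. Put

$$\mu_k=\mathbb E[f\mid\mathcal H_k],\qquad q_k=\mathbb E[I_k\mid\mathcal H_k],\qquad X_k=\mathbb E[I_k(f-\mu_k)\mid\mathcal H_k].$$

Write $d\mu_k=\mu_{k+1}-\mu_k$, and similarly for $dq_k$ and $dX_k$. For the rest of the proof, condition on $\mathcal H_1$ on the event $\{J\ge1\}$.

The martingale $\mu_k$ satisfies $\mathbb E\sum_k(d\mu_k)^2\le v_{t_1}\le s$. With $\mu_k^*=\max_{j\le k}|\mu_j-\mu_1|$, Doob's inequality gives $\mathbb E\mu_\infty^*\le2\sqrt s$. The supermartingale $q_k$ lies in $[0,6q]$, starts below $2q$ and ends at zero. Hence

$$\mathbb E\sum_k(dq_k)^2\le-2\,\mathbb E\sum_kq_k\,\mathbb E[dq_k\mid\mathcal H_k]\le12q\,q_1\le24q^2.$$

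*Step 3: the drift.* Direct expansion gives

$$\mathbb E[dX_k\mid\mathcal H_k]=-\mathbb E[(I_k-I_{k+1})(f-\mu_k)\mid\mathcal H_k]-\mathbb E[dq_k\,d\mu_k\mid\mathcal H_k].$$

For the second term, Cauchy–Schwarz gives $\mathbb E\sum_k|dq_k\,d\mu_k|\le q\sqrt{24s}$. For the first, use $|f-\mu_k|\le|f-\mu_1|+\mu_k^*$ and sum by parts:

$$\mathbb E\sum_k(I_k-I_{k+1})|f-\mu_k|\le\mathbb E[I_1|f-\mu_1|]+\mathbb E\sum_{k\ge2}q_k(\mu_k^*-\mu_{k-1}^*)\le q\sqrt{18s}+12q\sqrt s.$$

The last inequality uses Eq (4) and $q_k\le6q$. Therefore $\mathbb E\sum_k|\mathbb E[dX_k\mid\mathcal H_k]|\le Cq\sqrt s$.

*Step 4: counting.* The sequence $X_k$ ends at zero, so $\sum_k(dX_k)^2\le-2\sum_kX_k\,dX_k$. By Eq (5) and Step 3,

$$\frac{q^2s^2}{144}\,\mathbb EJ\le\mathbb E\sum_k(dX_k)^2\le C\epsilon q\sqrt s\cdot q\sqrt s.$$

Dividing by $q^2s^2$ proves the lemma. ∎

### Proof of Lemma 1

Define

$$\kappa_t=\max_{a\in\mathcal D_t}\frac{z_a^{\mathsf T}\Sigma_{u_t,t}z_a}{b_t(a)},\qquad V_t=\big\|\theta_{u_t}-\mathbb E[\theta_{u_t}\mid\mathcal G_t]\big\|^2_{\Sigma_{u_t,t}^{-1}}.$$

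Then $\kappa_t$ is $\mathcal G_t$-measurable and $\mathbb E[V_t\mid\mathcal G_t]\le r$. By Cauchy–Schwarz and $x\le b+x^2/(4b)$, every $a\in\mathcal D_t$ satisfies

$$f(u_t,a)\le\hat f_t(a)+b_t(a)+b_t'(a)+\frac{V_t\kappa_t}4+\sum_{a'\in\mathcal D_t}\frac{m_t(a')^2}{4b_t'(a')},$$

where $0/0=0$. The last sum has expectation at most $\Delta/4$. Using Eq (3) and $\mathbb Ef_t=\mathbb E\hat f_t(a_t)$, the expected regret is at most

$$\frac{T\Delta}4+\frac r4\sum_t\mathbb E\kappa_t+\sum_t\mathbb Eb_t(a_t)+\sum_t\mathbb Eb_t'(a_t). \tag{6}$$

We bound the three sums in turn.

*First sum.* Suppose $t$ is $g$-calm and $\kappa_t>4g\Delta$. Then some $a\in\mathcal D_t$ has $z_a^{\mathsf T}\Sigma_{u_t,t_0}z_a>2g\Delta b_t(a)\ge2\Delta^2$. So $A_t(a,g,s)$ occurs for some $s$ with $s/(g\Delta)>b_t(a)$. By the definition of $b_t$, each such event has conditional probability below $1/(gK)$. There are at most $CK\Lambda$ pairs $(a,s)$. Together with Lemma 3, this gives

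$$\sum_t\mathbb P(\kappa_t>4g\Delta)\le C\Lambda T/g.$$

Since $\kappa_t\le1/(2\Delta)$, we have $\kappa_t\le4\Delta+\sum_g4g\Delta\,\mathbf 1\{\kappa_t>4g\Delta\}$. Therefore $\sum_t\mathbb E\kappa_t\le C\Lambda^2T\Delta$.

*Second sum.* If $b_t(a_t)>\Delta$, then $b_t(a_t)=s/(g\Delta)$ for some type $(g,s,q)$ of trial $t$, with $q=2^j/(gK)\le1$ and $j\ge0$. There are at most $C\Lambda^3$ such types, because $K\le\Gamma\le T$.

Fix one type. Lemma 2 bounds the expected number of its non-silent trials. Lemma 4, summed over items, bounds its silent trials in each window. The proof of that lemma is conditional on $\{J\ge1\}$, so only windows that occur contribute, and there are at most $2gNr\Lambda$ of them. The expected number of trials of this type is thus at most

$$\frac{Cr\Lambda}s\Big(N+M+\frac{gKM}{\epsilon^2}+gNM\epsilon\Big)\le\frac{Cgr\Lambda\Gamma}s.$$

Hence $\sum_t\mathbb Eb_t(a_t)\le T\Delta+Cr\Lambda^4\Gamma/\Delta$.

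*Third sum.* Lemma 2 gives $\sum_t\mathbb Eb_t'(a_t)\le CKMr\Lambda/\Delta\le Cr\Lambda\Gamma/\Delta$.

Substituting these bounds and $\Delta=\Lambda\sqrt{\Gamma/T}$ into Eq (6) proves the lemma. ∎

### Proof of Theorem 1

*Reduction to the coin game.* Round $\boldsymbol\Theta\mathbf w_u/S$ and $S(\mathbf x_a,\mathbf v_a)/\beta$ to net points $\theta_u$ and $z_a$. Then $|f-F/\beta|\le\gamma$ for every pair.

The variables $y_t\pm\eta_t'$ are conditionally independent with law $\mathcal N(F(u_t,a_t),2\sigma^2)$. Each lies within $\beta/2$ of its mean except with probability at most $\gamma/2$, and no clipping occurs on this symmetric event. Thus $Y_t$ and $Y_t'$ are conditionally independent, with means within $2\gamma$ of $f_t$.

We may generate the signs first and then draw $y_t$ from its conditional law, treating that draw as the scheduler's randomness. Changing the means of the signs to $f_t$ changes the law of the interaction by at most $2T\gamma=\delta/4$ in total variation. Moreover, $\mathbf R(T)$ is at most $\beta$ times the coin-game regret, plus $2\beta\gamma T$. It remains to analyze Algorithm 1 in the coin game.

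*Some rule succeeds.* Fix the vectors. Given the history $H$ of one rule drawn from $\nu$, let $\phi(H)$ be the largest conditional probability, over schedulers, that its regret exceeds $2B$ within $T$ of its own trials. Markov's inequality gives $\phi(\emptyset)\le1/2$.

Given the interaction, the $k$ draws remain independent, and each has the law determined by its own history. Only one history changes per trial, so the product of the $k$ values of $\phi$ is a supermartingale. This product equals one if every rule has regret above $2B$. That event therefore has probability at most $2^{-k}\le\delta/4$.

*The other rules are stopped in time.* Let $f_t^*=\max_{a\in\mathcal D_t}f(u_t,a)$. Let $G_t^i$ be the score of rule $i$. Let $\tilde R_t^i$ be its regret with each assigned trial $t'$ weighted by $k_{t'}\in[1,k]$. While the rule is active,

$$G_t^i+\tilde R_t^i-\sum_{t'\le t}f_{t'}^*$$

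is a martingale with increments bounded by $3k$. By the maximal Azuma inequality, all $k$ stopped martingales stay in $[-\zeta,\zeta]$ with probability at least $1-\delta/4$.

On this event, a rule with regret at most $2B$ is never deactivated. Comparing scores with that rule shows that every rule surviving trial $t$ has $\tilde R_t^i\le4kB+4\zeta$. The total regret is therefore at most

$$k(4kB+4\zeta+1)\le Cr\Lambda^5\sqrt{\Gamma T}.$$

Finally, $\beta\le C(LS+\sigma)\sqrt\Lambda$, and the failure probabilities sum to less than $\delta$. ∎

### A Random Induced Matching

The auxiliary notation from here on is independent of that in the upper bound. A matching is *induced* if the graph has no other edge between its endpoints. On the edges of the graph, such a matching is the support of a rank-one matrix. We need a large random one that rarely has much overlap with an independent copy.

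**Lemma 5** *Let $k\ge5$ and $D\ge0$ be integers, and put $b=2^{k^2}$ and $h=b/2^{4k+1}$. For some $m\ge4b$ there is a bipartite graph with $b^D$ vertices per side and $(mh)^D$ edges, together with a random induced matching $\mathcal M$, such that:*

1. *Every edge belongs to $\mathcal M$ with probability $m^{-D}$.*
2. *For an independent copy $\mathcal M'$ and every edge $e$,*
$$\mathbb E\Big[\exp\frac{|\mathcal M\cap\mathcal M'|}{100b}\ \Big|\ e\in\mathcal M\cap\mathcal M'\Big]\le\exp\frac1{25}.$$

*Proof.* Take two copies of $P=\{1,\dots,2^k\}^k$. Distances in $P$ take at most $k4^k\le8^k$ values. Join $x$ to $y$ when their distance is the most frequent value. This gives at least $b^2/8^k$ edges.

Group the edges by $x+y$ into at most $2^kb$ classes. The endpoints in one class lie on a sphere whose diameter is the chosen distance. Only antipodal points attain that distance, so each class is an induced matching.

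Cut the classes into pieces of $h$ edges and delete the remainders. At most $2^kbh=b^2/(2\cdot8^k)$ edges are lost. The remaining graph $G$ consists of $m\ge2^kb$ edge-disjoint induced matchings of size $h$.

Let $G_j$ have two copies of $P^j$ as its sides, with two tuples adjacent when they are adjacent in $G$ in every coordinate. Let $\mathcal M_0=G_0$ be a single edge. To draw $\mathcal M_j$, choose one piece of $G$ uniformly. Then prefix each of its $h$ edges to its own independent copy of $\mathcal M_{j-1}$.

If two endpoints of $\mathcal M_j$ are adjacent, their first coordinates form an edge of the piece, so they come from the same copy. By induction, $\mathcal M_j$ is induced and contains each edge with probability $m^{-j}$.

Put $s=1/(100b)$ and $\phi_j=\mathbb E\exp(s|\mathcal M_j\cap\mathcal M_j'|)-1$. Then $\phi_0\le2s$. Distinct pieces share no edge, so inductively

$$\phi_j=\frac{(1+\phi_{j-1})^h-1}m\le\frac{2h\phi_{j-1}}m\le\frac{\phi_{j-1}}2.$$

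Conditioning on an edge fixes the pieces along one branch of the recursion. It leaves the other $h-1$ copies at each level independent and unconditioned. The conditional expectation for $\mathcal M=\mathcal M_D$ is therefore

$$\exp(s)\prod_{j<D}(1+\phi_j)^{h-1}\le\exp(4sh)\le\exp(1/25).\qquad∎$$

### Proof of Theorem 2

It suffices to prove each of the two terms separately.

For the first, use two items with factors $\pm1$. Give the users independent uniform factors $\pm\frac12\sqrt{N/T}$, and present each user $\lfloor T/N\rfloor$ times. Flipping one user's sign changes the law of the interaction by KL divergence at most $1/2$. By Pinsker's inequality, each recommendation is wrong with probability at least $1/4$. The expected regret is at least $c\sqrt{NT}$.

We now prove the second term. All features and all but one latent coordinate are zero.

*The instance.* Apply Lemma 5 with $k=\max\{5,\lfloor(\log_2n)^{1/3}\rfloor\}$ and $D=\lfloor\log_bn\rfloor$. With $\alpha=(h/b)^D$, we have

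$$\min\{\alpha,1/b\}\ge c\,e^{-C(\ln n)^{2/3}}. \tag{7}$$

Replace each left vertex by $N_0=\lfloor N/b^D\rfloor$ users, and each right vertex by $M_0=\lfloor M/b^D\rfloor$ numbered items. A user and an item are adjacent when their vertices are. Leftover users and items are not used. The number of adjacent pairs and the average user degree are

$$E=N_0M_0(mh)^D\in[\alpha NM/4,\ NM],\qquad \bar d=M_0(mh/b)^D\ge2.$$

Set

$$J=\lceil4(bN_0)^{1/3}\rceil,\quad \rho=\frac1{2J},\quad \lambda=5\sqrt{\ln(1/\rho)},\quad \epsilon=\frac\rho\lambda,\quad H=\Big\lfloor\frac T{JE}\Big\rfloor,\quad \mu=\frac\epsilon{\sqrt H}.$$

Here $\epsilon\le\rho\le10^{-3}$. Since $b\le\max\{2^{25},n\}$, we have $J\le CN$. The assumption on $T$ then gives $H\ge1$, and so $H\ge T/(2JE)$.

Draw $\mathcal M$, a uniform index $j^*\le M_0$, and independent uniform signs $\chi_u$. A user has factor $\chi_u\mu$ if its vertex is matched. An item has factor $1$ if its vertex is matched and its number is $j^*$. All other factors are zero.

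Call an adjacent pair *planted* if its mean reward is nonzero. Since $\mathcal M$ is induced, a matched user has exactly one planted item. Each adjacent pair is planted with probability $p=m^{-D}/M_0$, and $p\bar d=\alpha$.

*The scheduler.* A *session* for a user starts with all of that user's neighbors as candidates. Each recommended item is removed until none remains. There are $J$ periods. In each period, every user still present receives $H$ sessions, in a fixed order. This takes at most $JHE\le T$ trials. Any trials left at the end have a single candidate.

After each period, users may leave permanently. For $U\sim\mathcal N(0,1)$, define

$$\ell(U)=e^{-\epsilon^2/2}\cosh(\epsilon U),\qquad \omega=\mathbb E[\ell(U);\,|U|>\lambda],\qquad \rho'=1-(1-\rho)(1-\omega).$$

An unmatched user stays with probability $1-\rho'$. For a matched user, let $U$ be the sum of this period's $H$ rewards on the planted item, divided by $\sqrt H$. This user stays with probability

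$$\frac{(1-\rho)\mathbf 1\{|U|\le\lambda\}}{1+\chi_u\tanh(\epsilon U)}.$$

This is at most one because $\epsilon\lambda=\rho$.

*Likelihood ratios.* Index the rewards by user, period, session and item. The joint law of these rewards and of the departures does not depend on the learner, which chooses only the order within each session. Let $Q$ be this law when all factors are zero.

For one period of a matched user, the rewards have likelihood ratio

$$e^{\chi_u\epsilon U-\epsilon^2/2}=\ell(U)\big(1+\chi_u\tanh(\epsilon U)\big)$$

with respect to $Q$. Including the decision to stay or to leave, the ratio becomes, respectively,

$$\frac{\ell(U)\mathbf 1\{|U|\le\lambda\}}{1-\omega}\qquad\text{or}\qquad\frac{\ell(U)\big(1+\chi_u\tanh(\epsilon U)-(1-\rho)\mathbf 1\{|U|\le\lambda\}\big)}{\rho'}.$$

The first expression does not involve $\chi_u$, and a user leaves at most once. Averaging the product over periods with respect to $\chi_u$ therefore just deletes the $\tanh$ term. Call the resulting one-period factor $\psi$.

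Under $Q$, the factor $\psi$ has conditional mean one given either decision. This has two consequences. Every user stays with probability $1-\rho'$, for either sign. Also, the factors for two different items of one user have product of mean one.

Under $Q$ we have $\mathbb E\ell^2=\cosh(\epsilon^2)$, $\mathbb E\ell^4\le e^{6\epsilon^2}$ and $Q(|U|>\lambda)\le2\rho^{12}$. By Cauchy–Schwarz, both $\omega$ and $\mathbb E[\ell^2;|U|>\lambda]$ are at most $2\rho^6$. Since $\psi\le\ell/(1-\omega)$ when $|U|\le\lambda$, and $\psi\le\ell/\rho$ otherwise,

$$\mathbb E_Q\psi^2\le\frac{\cosh(\epsilon^2)}{(1-\omega)^2}+2\rho^4\le1+4\rho^4. \tag{8}$$

The same bound holds conditionally on staying.

*The planted item remains hidden.* Fix a user $u$ of degree $d_u$, a period $i$, and one of that user's sessions in the period. Let the *record* contain all rewards and departure decisions through period $i$, except the decision of $u$ after period $i$. The record and the learner's independent random seed determine the order in this session.

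Let $Q'$ be the law of the record under $Q$, given that $u$ is present in period $i$. For a neighbor $a$, let $P_a$ be its law in our instance, given the event

$$\mathcal E_a=\{(u,a)\text{ is planted},\ \chi_u=1,\ u\text{ is present in period }i\}.$$

These events are disjoint, and each has probability at least $\frac p2(1-\rho')^J\ge p/8$.

Expand $(dP_a/dQ')^2$ using two independent matchings, both conditioned to contain the edge underlying $(u,a)$. This conditioning also fixes $j^*$. Users are independent under $Q'$. Taking expectations period by period, a user contributes a factor of one unless it has the same planted item under both matchings. By Eq (8), each of the $N_0|\mathcal M\cap\mathcal M'|$ remaining users contributes at most $(1+4\rho^4)^J$. The current period of $u$ contributes a further factor $e^{\epsilon^2}$.

Since $4\rho^4JN_0\le1/(256b)$, Lemma 5 gives

$$\mathbb E_{Q'}\Big(\frac{dP_a}{dQ'}\Big)^2\le e^{\epsilon^2+1/25}\le\frac54.$$

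Hence $P_a$ and $Q'$ are within $1/4$ in total variation.

*The regret.* Let $o(a)\in[0,d_u-1]$ be the number of items recommended before $a$ in the session. Always $\sum_ao(a)=d_u(d_u-1)/2$. Therefore

$$\sum_a\mathbb E_{P_a}o(a)\ge\sum_a\Big(\mathbb E_{Q'}o(a)-\frac{d_u-1}4\Big)=\frac{d_u(d_u-1)}4.$$

On $\mathcal E_a$ the session has regret $\mu\,o(a)$, and regret is always nonnegative. By convexity, $\sum_ud_u(d_u-1)\ge E(\bar d-1)\ge E\bar d/2$. Summing over users, periods and sessions gives

$$\mathbb E\,\mathbf R(T)\ge\frac{\mu\alpha JHE}{64}\ge\frac{c\,\alpha}\lambda\sqrt{\frac{ET}J}.$$

Finally, $E\ge\alpha NM/4$, $J\le5(b^2N/n)^{1/3}$ and $\lambda\le C\sqrt{\ln2N}$. Together with Eq (7), these give the second term of the theorem on average over the instance, and hence for some fixed instance. ∎

When $N\le M$ we have $J\le5b^{2/3}$, so the first period alone gives a bound of the same form. In that regime, departures are unnecessary and the scheduler need not see rewards or parameters.
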